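# How Much Averaging Does Fully Randomized Adversarial Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of classifiers can withstand adversarial examples that defeat every single classifier. Xie et al. (2023) compute such mixtures with a flow on probability measures, and prove that the average of its entire history converges to an equilibrium. We show that averaging cannot be removed from their theorem, and we determine how far it can be shortened. We construct a game in which the optimal mixture has robust loss $0$ and the best deterministic classifier has robust loss $1$, while *every* sufficiently late iterate has robust loss at least $1-\eta$, for any prescribed $\eta>0$. At a fixed regularization level, averaging over a final window of length $\omega(\sqrt{T\log T})$ always suffices, and a second game shows that $O(\sqrt{T\log T})$ does not. If the stopping time may be chosen in hindsight, the threshold becomes $\sqrt T$. These failures require infinitely many models: on every finite model set, the last iterate converges in loss.

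## 1 Introduction

Adversarial training is a zero-sum game between a classifier and an attacker. It may have no pure equilibrium (Pinot et al. 2020), but it has a mixed one under mild conditions (Meunier et al. 2021). This motivates training probability distributions over models.

Xie et al. (2023) do so with Fully Randomized Adversarial Training (FRAT). In its continuous-time limit, the classifier $\mu_t$ follows a Wasserstein-Fisher-Rao (WFR) flow. The attacker plays the Logit Best Response (LBR) to the running average $\bar\mu_t$. With transport coefficient $O(1/T^2)$, their Theorem 2 gives $\bar\mu_T$ an error of $O(\log T/T)$ in the regularized game.

The classifier covered by this guarantee is large. With $M$ particles and $T$ steps, the average contains about $MT$ models, whereas their CIFAR experiments report mixtures of two to four. It is therefore natural to ask whether the theorem extends to the last iterate, to a well-chosen checkpoint, or to a short average. Such an extension is plausible, because the attacker's regularization damps the cycles usually seen in zero-sum games.

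In this paper, we answer all three questions for the flow. Our contributions are as follows.

1. **No late checkpoint need be good.** We construct a game in which the full average converges, yet every late iterate loses almost the whole benefit of randomization. A single adversarial example even defeats all iterates in a window of length proportional to $\sqrt T$, with any prescribed constant (Theorem 2).
2. **The necessary window has order $\sqrt{T\log T}$.** The average over the last $W$ time units has error $O(T\log T/W^2)$ (Theorem 1). One game on the circle shows that this threshold is sharp, including the logarithm, for every choice of the flow's parameters (Theorem 3).
3. **Finite model sets need no averaging.** Without transport, the last iterate converges in loss whenever some optimal mixture has finite relative entropy with respect to the initialization (Theorem 1).

Throughout, the dynamics are those of Xie et al. Only the returned classifier changes.

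## 2 Related Works

**Flows for mixed equilibria.** The global guarantee of Domingo-Enrich et al. (2020) for WFR descent-ascent also concerns time averages. Wang and Chizat (2022) prove local last-iterate convergence of an implicit scheme under nondegeneracy assumptions. Lascu, Majka, and Szpruch (2024) prove convergence of a Fisher-Rao flow in which both players are regularized. To our knowledge, the last iterate of the WFR-LBR flow has not been analyzed.

**Last-iterate lower bounds.** When both players use replicator dynamics, finite zero-sum games with interior equilibria are recurrent (Mertikopoulos, Papadimitriou, and Piliouras 2018). Cai et al. (2024) show that optimistic multiplicative weights can have constant error at late times, in games that depend on the horizon. Our second game shares their theme that accumulated history causes an overshoot. Mourrat and Pillaud-Vivien (2026) construct oscillating solutions of mean-field Langevin descent-ascent. These results concern other dynamics. For our flow, Theorem 1 rules out any counterexample with finitely many models.

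**Accelerated flows.** Without transport, and in the time variable $\sqrt t$, the WFR-LBR flow is the entropic accelerated mirror descent flow of Krichene, Bayen, and Bartlett (2015) at critical damping. Lemma 1 is a form of their energy identity and of the analysis of Xie et al. Its logarithm arises because optimal measures may have infinite relative entropy, as in Chizat (2021). For the critical Euclidean flow, Jang and Ryu (2025) prove point convergence, and Ryu (2026) constructs an orbit of infinite length. Both concern the analogue of $\bar\mu_t$, whereas we study the loss of $\mu_t$. We borrow a Lyapunov function of the type used by Attouch, Chbani, and Riahi (2019), and the classical device of keeping an orbit away from the origin by angular momentum.

## 3 Problem Setting and Constructions

### 3.1 Problem Setting

Let $(x_i,y_i)_{i\le N}$ be the data, $\mathbb B_i$ a closed $\ell_\infty$ ball around $x_i$, and $u_i$ the uniform law on $\mathbb B_i$. For a law $\mu$ on the model space $\Theta$ and laws $\nu_i$ on $\mathbb B_i$, put
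$$\mathcal L(\mu,\nu)=\frac1N\sum_i\mathbb E_{\theta\sim\mu,\,x\sim\nu_i}\,\ell(\theta,(x,y_i)),$$
$$\mathcal R_\beta(\mu)=\max_\nu\Big\{\mathcal L(\mu,\nu)-\frac\beta N\sum_i\mathrm{KL}(\nu_i\|u_i)\Big\},\qquad \Delta_\beta=\mathcal R_\beta-\min\mathcal R_\beta .$$
Thus $\mathcal R_0$ is the robust loss, and $\Delta_\beta(\mu)$ is a lower bound on the primal-dual gap of any pair $(\mu,\nu)$. For $\beta>0$, the maximizer is the logit best response to $\mu$.

**The WFR-LBR flow.** Fix $\alpha,\beta>0$ and $\gamma\ge0$. Write $V_t(\theta)=\mathcal L(\delta_\theta,\nu_t)$ and $\bar\mu_t=\frac1t\int_0^t\mu_s\,ds$. The classifier starts at $\mu^0$ and obeys
$$\partial_t\mu_t=\gamma\nabla\cdot(\mu_t\nabla V_t)-\alpha\Big(V_t-\int V_t\,d\mu_t\Big)\mu_t .$$
The attacker plays $\nu^0$ for $t<1$, and the logit best response to $\bar\mu_t$ afterwards. In terms of the characteristics $\dot\theta_t=-\gamma\nabla V_t(\theta_t)$, we have $\mu_t=Z_t/Z_t(\Theta)$, where
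$$Z_t(S)=\int\mathbf 1_S(\theta_t)\exp\Big(-\alpha\int_0^tV_s(\theta_s)\,ds\Big)d\mu^0(\theta_0).\tag{1}$$

Fix any constant $\gamma_0>0$ and call $T$ *admissible* if $\gamma T^2\le\gamma_0$. This is the regime in which Xie et al. obtain their rate. When $\gamma=0$, every $T$ is admissible. We study
$$\mu_{T,W}=\frac1W\int_{T-W}^T\mu_t\,dt,\qquad \mu_{T,0}=\mu_T .$$

### 3.2 The Proposed Games

Both games have $N=1$, $\mathbb B_1=[-1,1]^n$, uniform initial laws, and
$$\ell(\theta,x)=f(\theta)+\langle x,\phi(\theta)\rangle,\qquad f\ge0 .\tag{2}$$
After adding a constant and cutting off outside the cube, they satisfy all assumptions of Xie et al. Neither change affects the flow. With $m(\mu)=\int\phi\,d\mu$,
$$\mathcal R_0(\mu)=\int f\,d\mu+\|m(\mu)\|_1,\qquad \mathcal R_\beta(\mu)=\int f\,d\mu+\beta\sum_j\log\frac{\sinh(m_j/\beta)}{m_j/\beta}.$$
Both minima will be $0$. Fix an integer $r\ge2$.

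**Game I.** Take $n=3$ and $\Theta=(\mathbb R/2\pi\mathbb Z)^{2+d}$, with coordinates $(\sigma,\vartheta,v_1,\dots,v_d)$. The set $\{\cos3\sigma\ge0\}$ consists of three disjoint congruent arcs. Let $\phi_0(\sigma,\vartheta)$ be a smooth map whose values over these arcs are, respectively,
$$(\cos\vartheta,\sin\vartheta,0),\qquad b_1=(1,0,3),\qquad b_2=(0,1,2).$$
We call these the *ring* and the two *walls*. Let $q(v)=\sin^{2r+2}(v/2)$ and $\chi=\sqrt q\,\psi(\log q)$, with $\chi(0)=0$. The real trigonometric polynomial $\psi$ and the dimension $d$ are chosen later. Define
$$f=1-\cos3\sigma+\sum_jq(v_j),\qquad \phi=\phi_0+\frac{\mathbf e_3}{d}\sum_j\chi(v_j).$$
These functions are $C^r$. The mixture with $\sigma=0$, $v=0$ and uniform $\vartheta$ has robust loss $0$. Every single model has robust loss $f+\|\phi\|_1\ge1$, with equality at $\theta=0$.

**Game II.** Take $n=1$ and $\Theta=\mathbb R/2\mathbb Z$. For $k\ge1$, let
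$$a_k=2^{-(k+2)!},\qquad h_k=a_k^{r+1},\qquad \epsilon_k=c_kh_k,$$
where $(c_k)$ takes each of the values $1,\frac12,\frac13,\dots$ infinitely often. The functions $f,\phi$ are even, vanish at $0$, and have the following values at *nodes*.

| $\theta/a_k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $f$ | $h_{k+1}^2$ | $h_k$ | $h_k$ | $h_k^4$ | $h_k^4$ | $h_k$ | $h_k$ | $h_k^2$ |
| $\phi$ | $\epsilon_{k+1}$ | $\epsilon_{k+1}$ | $-\epsilon_k$ | $-\epsilon_k$ | $-\epsilon_k$ | $-\epsilon_k$ | $\epsilon_k$ | $\epsilon_k$ |

At the further nodes $\frac15,\frac25,\frac35,\frac45,1$, the pair $(f,\phi)$ equals $(h_1^2,\epsilon_1)$, $(1,\epsilon_1)$, $(1,1)$, $(0,1)$, $(0,1)$. Between consecutive nodes, interpolate by rescaling one monotone $C^\infty$ step that is flat at both ends. Derivatives of order $j$ on $[a_k,8a_k]$ are $O(a_k^{r+1-j})$, so the loss is $C^r$. The model $\theta=0$ has robust loss $0$.

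## 4 Analysis

We state the results here and prove them in Appendix A, under two standing assumptions.

**Assumption 1.** $\Theta$ is a compact Riemannian manifold without boundary, possibly a finite set, and $\ell$ is $C^2$.

**Assumption 2.** $\mu^0$ has a density bounded below by a positive constant.

Unless stated otherwise, constants and thresholds for "large $T$" may depend on the game, the initialization, $\alpha$, $\beta$ and $\gamma_0$. They do not depend on $\gamma$.

### 4.1 Upper Bound Analysis

Every game can be put in a form resembling (2). Let $\mu^*$ minimize $\mathcal R_\beta$, with logit response $\nu^*$. Work in $L^2(u)$, where $u=\frac1N\sum_iu_i$ on the disjoint union of the balls. Let $\phi(\theta)$ be the function $\ell(\theta,\cdot)-\mathbb E_{\theta'\sim\mu^*}\ell(\theta',\cdot)$, centered on each ball. Put $f(\theta)=\mathcal L(\delta_\theta-\mu^*,\nu^*)$, and let $\xi_t$ equal $d(\nu_{t,i}-\nu_i^*)/du_i$ on $\mathbb B_i$. Then
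$$V_t-\mathcal L(\mu^*,\nu_t)=f+\langle\xi_t,\phi\rangle .$$
For Games I and II, we instead use $\mathbb R^n$, the functions in (2), and $\xi_t=\mathbb E_{\nu_t}x$. In either case, set
$$m(\mu)=\int\phi\,d\mu,\qquad z_t=\int_0^tm(\mu_s)\,ds,\qquad Y_t=\alpha\int_0^t\xi_s\,ds,$$
$$D_t=\mathcal R_\beta(\mu^*)-\mathcal R_\beta(\bar\mu_t)-\mathcal L(\mu^*-\bar\mu_t,\nu_t).$$

**Lemma 1.** *We have $f\ge0$. For all $\mu$ and $t\ge1$,*
$$\Delta_\beta(\mu)-\int f\,d\mu\asymp|m(\mu)|^2,\qquad D_t\asymp\frac{|z_t|^2}{t^2},\qquad |\xi_t|\le C\frac{|z_t|}t,\tag{3}$$
$$t\Delta_\beta(\bar\mu_t)+\int_1^tD_s\,ds=\Delta_\beta(\bar\mu_1)+\int_1^t\mathcal L(\mu_s-\mu^*,\nu_s)\,ds\le C(1+\log t+\gamma t^2).\tag{4}$$

**Theorem 1.** *Let $T\ge4$ be admissible.*

*(a) For $0<W\le T$, we have $\Delta_\beta(\mu_{T,W})\le CT\log T/W^2$.*

*(b) For $0<w\le T^{1/4}/2$, some $t\in[\sqrt T,T]$ satisfies $\Delta_\beta(\mu_{t,w\sqrt t})\le C/w^2$.*

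*(c) If $\gamma=0$ and $\mathrm{KL}(\mu^*\|\mu^0)<\infty$, then $\Delta_\beta(\mu_t)\to0$. In particular, this holds when $\Theta$ is finite.*

The next two subsections show that the window scales in (a) and (b) are optimal, and that the entropy hypothesis in (c) cannot be dropped.

### 4.2 Non-convergence Analysis

In Game I, the flow reduces to the motion of a damped particle. Put
$$\kappa=\frac\alpha{3\beta},\qquad \tau=2\sqrt{\kappa t},\qquad P=z_t\sqrt{\kappa/t},\qquad \bar Y=Y/\tau .$$
For $y\in\mathbb R^3$, write $y_\perp=(y_1,y_2)$. With $I_0(s)=\frac1{2\pi}\int_0^{2\pi}e^{s\cos\vartheta}d\vartheta$, define
$$A(y)=\log\big(I_0(|y_\perp|)+e^{-\langle y,b_1\rangle}+e^{-\langle y,b_2\rangle}\big),\qquad F=-\nabla A=p_0b_0+p_1b_1+p_2b_2 .$$
Here $p_0,p_1,p_2$ are the three summands normalized to total one. The vector $b_0=-\nabla\log I_0(|y_\perp|)$ is parallel to $(y_\perp,0)$ and has norm at most one. The function $A$ is convex and nonnegative, with $A(0)=\log3$.

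Fix a smooth function $\zeta$ on $[1,\infty)$ that equals $(\rho-1)^3$ near $1$, is positive on $(1,2]$, and equals $12\log(3/\rho)$ for $\rho\ge2$. Given $K\ge4$, let $G=(\rho\zeta')'$ on $[1,K]$, and extend it by $G(K\rho)=G(\rho)$. This is a continuous sequence of pulses that vanishes on $[2,K]$.

The first lemma shows that the coordinates $v_j$ can apply these pulses as an external force.

**Lemma 2.** *Given $K\ge4$ and $\Lambda\ge1$, there are $\psi$ and $d$, independent of $\alpha$ and $\gamma_0$, with the following property. At large admissible times, $|P|+|\bar Y|=O(\sqrt{\log\tau})$ and*
$$\frac{dY}{d\tau}=P+O(\tau^{-3/2}),\qquad \frac{dP}{d\tau}+\frac P\tau=m(\mu_t)=F(Y)+g\,\mathbf e_3+O(\tau^{-3/2}),\tag{5}$$
*where $|\tau g-\Lambda G(\tau)|\le(1+|\bar Y|)/\Lambda$.*

Each pulse lifts the particle and then throws it against the walls. It meets the two walls in succession, which sets it rotating.

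**Lemma 3.** *There is an absolute $\delta\in(0,\frac14)$ with the following property. Suppose $\Lambda\ge1/\delta$, and $X,Q:[0,4]\to\mathbb R^3$ satisfy*
$$|X'-Q|+|Q'-F(\Lambda^2X)|\le\delta,\qquad |X(0)|+|Q(0)+4\mathbf e_3|\le\delta .$$
*Then $Q_3\le-\frac12$ on $[0,1]$ and $X_1\ge\frac14$ on $[1,4]$. At time $4$, we have $X_3\ge1$, $Q_3\ge1$ and $X_1Q_2-X_2Q_1\ge\frac12$.*

The ring exerts no torque, so enough angular momentum survives until the next collision.

**Lemma 4.** *There are absolute constants $K,c,C$ such that, for every sufficiently large $\Lambda$, the game of Lemma 2 satisfies*
$$\max\{|Y_\perp|,-Y_3\}\ge c\Lambda^2,\qquad |dY/d\tau|\le C\Lambda$$
*at all large admissible times.*

This yields our main result.

**Theorem 2.** *For all $\beta,\eta,w>0$ and $r\ge2$, there is an instance of Game I with the following property. For every $\alpha>0$ and every sufficiently large admissible $T$, some $x\in[-1,1]^3$ satisfies*
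$$\langle x,m(\mu_t)\rangle\ge1-\eta\qquad\text{for all }t\in[T-w\sqrt{T/\alpha},\,T].$$
*Hence every convex combination of these iterates has robust loss at least $1-\eta$. In particular, for $\gamma=0$,*
$$\liminf_{T\to\infty}\mathcal R_0(\mu_T)\ge1-\eta,\qquad \lim_{T\to\infty}\mathcal R_0(\bar\mu_T)=0,\qquad \min_\theta\mathcal R_0(\delta_\theta)=1 .$$

### 4.3 Window Length Analysis

The bound (4) allows an energy of order $\log T$. Game I spends a constant amount on each pulse. Game II spends an amount of order $\log T$ on one collision, which therefore lasts longer.

**Theorem 3.** *In Game II, fix any $\alpha,\beta>0$. There are $c>0$ and sequences $t_k\to\infty$, $\eta_k\to0$ with the following property. For every $k$ and every $\gamma\ge0$, some $T\in[2t_k,7t_k]$ satisfies*
$$\mathcal R_0(\mu_{T,W})\ge m(\mu_{T,W})\ge\min\Big\{1,\frac{c\sqrt{T\log T}}W\Big\}-\eta_k\qquad\text{for all }0\le W\le T/2 .$$

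No admissibility is required here, so tuning the transport does not help. By (3), Theorems 2 and 3 also bound $\Delta_\beta$ away from zero for windows of the respective orders.

## 5 Conclusion

The convergence guarantee for the WFR-LBR flow depends on averaging. A window of order $\sqrt{T\log T}$ is the threshold at a prescribed stopping time, and order $\sqrt T$ is the threshold when the time is chosen in hindsight. Without averaging, almost all the benefit of randomization can be lost permanently.

Our results concern the continuous-time flow at fixed $\beta$, and the constants in Theorem 1 may be exponential in $1/\beta$. The constructed games are degenerate, and we make no claim about generic losses.

## A Deferred Proofs

### A.1 Proof of Lemma 1

We have $\mathcal R_\beta(\mu)=\frac\beta N\sum_i\log\int\exp(\beta^{-1}\mathbb E_\mu\ell)\,du_i$. Its derivative in the direction $\mu'-\mu$ is $\mathcal L(\mu'-\mu,\nu)$, where $\nu$ is the logit response to $\mu$. Optimality of $\mu^*$ therefore gives $f\ge0$.

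The second derivative is $\beta^{-1}$ times the average over $i$ of the $\nu_i$-variance of $\mathbb E_{\mu'}\ell-\mathbb E_\mu\ell$. All logit responses have densities between two positive constants. Hence this derivative is comparable to $|m(\mu')-m(\mu)|^2$, and the derivative of the response's density has norm at most $C|m(\mu')-m(\mu)|$. Since $m(\mu^*)=0$, Taylor's formula gives (3).

The identity in (4) follows from
$$\frac d{dt}\big[t\Delta_\beta(\bar\mu_t)\big]=\Delta_\beta(\bar\mu_t)+\mathcal L(\mu_t-\bar\mu_t,\nu_t)=\mathcal L(\mu_t-\mu^*,\nu_t)-D_t .$$
Differentiating (1) gives
$$\int_0^t\mathcal L(\mu_s,\nu_s)\,ds=-\alpha^{-1}\log Z_t(\Theta).\tag{6}$$
Restrict (1) to initial points within $1/t$ of a minimizer of $\int_0^tV_s\,ds$. These points have mass at least $ct^{-\dim\Theta}$, and stay within $1/t+C\gamma t$ of that minimizer. Thus (6) is at most $\min_\theta\int_0^tV_s(\theta)\,ds+C(1+\log t+\gamma t^2)$, which proves (4). ∎

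### A.2 Proof of Theorem 1

By Lemma 1, each of
$$\int_0^T\!\!\int f\,d\mu_t\,dt,\qquad \sup_{0<t\le T}\frac{|z_t|^2}t,\qquad \int_1^T\frac{|z_t|^2}{t^2}\,dt$$
is at most $C\log T$. For $W\le t\le T$, (3) then gives
$$\Delta_\beta(\mu_{t,W})\le\frac{C\log T}W+C\,\frac{|z_t|^2+|z_{t-W}|^2}{W^2}.$$
This proves (a). For (b), put $W=w\sqrt t$ and average over $[\sqrt T,T]$ against the normalized measure $dt/t$. The map $t\mapsto t-w\sqrt t$ takes values in $[t/2,t]$ and has derivative at least $\frac34$. The average is therefore at most $C/(wT^{1/4})+C/w^2\le C'/w^2$.

For (c), define
$$\Psi(t,y)=\log\int e^{-\alpha tf-\langle y,\phi\rangle}\,d\mu^0 .$$
This function is convex in $y$ and nonincreasing in $t$. The Gibbs variational inequality gives $\Psi_*:=\inf\Psi\ge-\mathrm{KL}(\mu^*\|\mu^0)$. Moreover,
$$\dot z_t=-\nabla_y\Psi(t,Y_t),\qquad \frac d{dt}\Psi(t,Y_t)=-\alpha\mathcal L(\mu_t-\mu^*,\nu_t).$$
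So the identity in (4) bounds the three quantities above uniformly in $T$. Kronecker's lemma gives $\int_1^T|z_t|^2t^{-1}dt=o(T)$. By (3) and Cauchy–Schwarz on tails, $|Y_T|=o(\sqrt T)$.

The energy
$$E_t=\alpha t\Big(\Delta_\beta(\bar\mu_t)-\int f\,d\bar\mu_t\Big)+\Psi(t,Y_t)$$
has derivative $-\alpha D_t-\alpha\int f\,d\mu_t\le0$. Fix $(t_1,y_1)$. For $t\ge\max\{1,t_1\}$, convexity and (3) give
$$\frac d{dt}\langle Y_t-y_1,z_t\rangle\le C\frac{|z_t|^2}t+\Psi(t_1,y_1)-E_t .$$
Integrate up to $T$ and divide by $T$. Since $\langle Y_T-y_1,z_T\rangle=o(T)$, we get $\lim E_t\le\Psi(t_1,y_1)$. Hence $\lim E_t\le\Psi_*$, and
$$c|z_t|^2/t\le E_t-\Psi_*\to0 .$$

Finally, $\ddot z_t=-\alpha\operatorname{Cov}_{\mu_t}(\phi,V_t)$, so $|\ddot z_t|\le C(\int f\,d\mu_t+|z_t|/t)$. Thus $\dot z$ varies by $o(1)$ on $[t,t+\sqrt t]$, and
$$m(\mu_t)=\dot z_t=\frac{z_{t+\sqrt t}-z_t}{\sqrt t}+o(1)\to0 .$$
The function $t\mapsto\int f\,d\mu_t$ is Lipschitz and integrable, so it also tends to zero. Now apply (3). ∎

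### A.3 Proof of Lemma 2

For losses of the form (2), differentiating the formula for $\mathcal R_\beta$ gives
$$\xi_t=\frac{z_t}{3\beta t}+O\big(|z_t/t|^3\big),\qquad t\ge1.\tag{7}$$
By Lemma 1, both $|z_t|$ and $\int_0^t|\xi_s|\,ds$ are $O(\sqrt{t\log t})$. This proves the bounds on $P,\bar Y$ and the first equation in (5). The identity $dP/d\tau+P/\tau=m(\mu_t)$ follows by differentiation. It remains to compute $m(\mu_t)$.

**Removing transport.** Let $\pi_t\propto e^{-\alpha tf-\langle Y_t,\phi\rangle}\mu^0$. For every $\theta$, some zero $\theta'$ of $f$ satisfies $|\phi(\theta)-\phi(\theta')|\le C\sqrt{f(\theta)}$. Hence $\alpha tf+\langle Y_t,\phi\rangle$ exceeds its minimum by at least $\alpha tf/2-C\log t$. It is also $O(t)$-Lipschitz. So $\pi_t$ has density at most $t^Ce^{-\alpha tf/2}$, and $\int f\,d\pi_t=O(\log t/t)$.

Up to an admissible time $t$, each characteristic stays in a ball of radius $O(1/t)$ around $\theta_0$. Since $f$ is nonnegative and $C^2$, we have $|\nabla f|\le C(\sqrt{f(\theta_0)}+1/t)$ on this ball. Therefore
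$$I:=\int_0^t\sup_{\text{ball}}|\nabla V_s|\,ds\le C\big(t\sqrt{f(\theta_0)}+\sqrt{t\log t}\big).$$
The characteristic moves by at most $\gamma I$. Replacing $\theta_s$ by $\theta_0$ thus changes the exponent in (1) by at most $\alpha\gamma I^2\le C(f(\theta_0)+\log t/t)$, which is bounded. It follows that $m(\mu_t)=m(\pi_t)+O(\log t/t)$.

**Computing the force.** The measure $\pi_t$ is a product. The complement of the three arcs has mass $O(e^{-ct})$, and the integrals of $e^{-\alpha t(1-\cos3\sigma)}$ over the arcs coincide. Hence
$$m(\pi_t)=F(Y)+g\,\mathbf e_3+O(e^{-ct}),\qquad g=\mathbb E_{\pi_t}\chi(v_1).$$
Put $s=\alpha t=3\beta\tau^2/4$ and $\upsilon=\sqrt s\,\chi$. Let $\mathbb E_\lambda$ denote expectation under the density proportional to $e^{-sq-\lambda\upsilon}$. Then
$$\tau g=\frac2{\sqrt{3\beta}}\,\mathbb E_\lambda\upsilon,\qquad \lambda=\frac{2\bar Y_3}{\sqrt{3\beta}\,d}.$$

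Let $a=1/(2r+2)$. Rescaling $v$ by $s^{-a}$ shows that, under $\mathbb E_0$, the variable $sq$ converges to the Gamma law of shape $a$, and $\mathbb E_0e^{sq/2}$ stays bounded. So if $\psi(x)=\sum_\omega\psi_\omega e^{i\omega x}$, then
$$\mathbb E_0\upsilon=\sum_\omega\psi_\omega\,\frac{\Gamma(a+\frac12+i\omega)}{\Gamma(a)}\,s^{-i\omega}+o(1).$$
The Gamma function has no zeros, so this sum can be made any real trigonometric polynomial in $\log\tau$. By the Weierstrass theorem, choose $\psi$ so that $\frac2{\sqrt{3\beta}}\mathbb E_0\upsilon$ is eventually within $1/\Lambda$ of $\Lambda G(\tau)$.

Since $\upsilon^2\le\|\psi\|_\infty^2\,sq$, the variable $\upsilon$ is sub-Gaussian uniformly in $s$. The convex function $k(\lambda)=\log\mathbb E_0e^{-\lambda\upsilon}$ therefore satisfies $|k(\lambda)|\le C(1+\lambda^2)$, and $k''\le C$ on $[-1,1]$. These bounds imply
$$|\mathbb E_\lambda\upsilon-\mathbb E_0\upsilon|=|k'(\lambda)-k'(0)|\le C|\lambda|\qquad\text{for all }\lambda,$$
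with $C$ depending only on $\psi$ and $r$. Taking $d$ large completes the proof. ∎

### A.4 Proof of Lemma 3

Suppose the claim fails along a sequence with $\delta\to0$. Pass to a uniform limit of $(X,Q)$, and to weak-$*$ limits of the $p_j$ and of $p_0b_0$. The limit satisfies $X(0)=0$, $Q(0)=-4\mathbf e_3$, and
$$X'=Q,\qquad Q'=R+p_1b_1+p_2b_2,$$
where $R_3=0$, $|R|\le p_0$ and $X_1R_2-X_2R_1=0$.

Define the scores $S_0=-|X_\perp|$ and $S_j=\langle X,b_j\rangle$ for $j=1,2$. Since $\log I_0(s)\sim s$ and $\Lambda\to\infty$, we have $p_j=0$ almost everywhere on the set where $S_j$ is not the smallest score.

For small $s>0$, we have $X(s)=-4s\,\mathbf e_3+O(s^2)$, so $S_1$ is strictly smallest. While this holds,
$$X=\big(\tfrac12s^2,\ 0,\ \tfrac32s^2-4s\big),\qquad S_1=5s^2-12s,\quad S_2=3s^2-8s,\quad S_0=-\tfrac12s^2 .$$
It therefore holds on $(0,2)$, giving $X(2)=(2,0,-2)$ and $Q(2)=(2,0,2)$.

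Now let $s=2+u$ with $0<u\le2$. From $|Q_\perp'|\le1$ and $Q_3'\ge0$, we get
$$X_1\ge2+2u-\tfrac12u^2\ge2+u,\qquad X_2\le\tfrac12u^2,\qquad X_3\ge2u-2,\qquad Q_3\ge2 .$$
Thus $S_1-S_2=X_1-X_2+X_3\ge4u-u^2>0$. So $p_1=0$ and $Q_3'\le2$. It follows that
$$S_2-S_0=X_2+2X_3+|X_\perp|\le-2+6u+3u^2,$$
which is negative for $u\le\frac14$. Hence $p_2=1$ there.

On $[2,4]$, we have $(X_1Q_2-X_2Q_1)'=p_2X_1$. The angular momentum at time $4$ is therefore at least $\int_0^{1/4}(2+u)\,du>\frac12$. All the claimed inequalities hold strictly for the limit, which is a contradiction. ∎

### A.5 Proof of Lemma 4

In this proof, $c$, $C$ and $O(\cdot)$ are absolute. Terms written $o(1)$ vanish as $\tau\to\infty$ with the game fixed. We take $K$ large, and then $\Lambda$ large compared with $K$. To reach the conclusion at time $T$, we use the flow only up to time $K^4T$. Lemma 2 applies there with $K^8\gamma_0$ in place of $\gamma_0$.

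**Step 1: damping between pulses.** Let
$$H=A(Y)+\tfrac12\big|P+\tfrac23\bar Y\big|^2+\tfrac29|\bar Y|^2,\qquad U=\sqrt{1+H}/\Lambda .$$
By (5),
$$\tau H'=-\tfrac23\langle Y,\nabla A\rangle-\tfrac13|P|^2-\tfrac49\langle P,\bar Y\rangle-\tfrac89|\bar Y|^2+\tau g\big(P_3+\tfrac23\bar Y_3\big)+o(1).$$
Convexity gives $\langle Y,\nabla A\rangle\ge A-\log3$, so eventually $\tau H'\le-\frac23H+1+|\tau g|\sqrt{2H}$. For $\Lambda\ge18$, the bound on $g$ yields
$$\tau U'\le-U/4+|G|+2/\Lambda .$$
Put $\tau_k=K^k$, and recall that $G$ vanishes on $[2\tau_{k-1},\tau_k]$. Eventually,
$$U\le C,\qquad U(\rho\tau_k)\le C(K^{-1/4}+\rho-1)\quad\text{for }1\le\rho\le2.\tag{8}$$
Also $|P|+|\bar Y|\le C\Lambda U$ and $|Y_\perp|\le C\Lambda^2U^2$. In particular, $|Y'|\le C\Lambda$ and $\tau g=\Lambda G+O(1)$.

Let $p=p_1+p_2$ be the wall mass. Using $I_0(s)\ge ce^s/(1+s)$, we obtain
$$0\le F_3\le3p,\qquad\text{and}\qquad p\le C\Lambda^2e^{-2Y_3}\le e^{-Y_3}\ \text{ when }Y_3\ge\Lambda.\tag{9}$$

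**Step 2: the pulse.** For $1\le\rho\le4$, set $\hat Y=Y_3(\rho\tau_k)/(\Lambda\tau_k)$ and $\hat P=P_3(\rho\tau_k)/\Lambda$. Then
$$\frac{d\hat Y}{d\rho}=\hat P+o(1),\qquad \frac{d(\rho\hat P)}{d\rho}=G(\rho)+\frac{\tau F_3}\Lambda+O(1/\Lambda).$$
Since $F_3\ge0$, (8) gives $\hat Y\ge\zeta-CK^{-1/4}$. Put $\rho_0=1+K^{-1/16}$. On $[\rho_0,\frac52]$, we have $\zeta\ge K^{-3/16}$, so $\hat Y\ge K^{-1/4}$. By (9), the wall mass there is exponentially small in $\tau_k$. Integrating from $\rho_0$, where (8) applies, gives
$$(\hat Y,\hat P)=(\zeta,\zeta')+O(K^{-1/16}).\tag{10}$$

Continue past $\rho=\frac52$ as long as $Y_3\ge\Lambda$, $\hat P\le-2$ and $\rho\le4$. On this interval $Y_3'\le-1$, so (9) gives $\int p\,d\tau\le e^{-\Lambda}$, and (10) persists. We have $\zeta'\le-3$ on $[\frac52,4]$ and $\zeta(4)<0$. The interval must therefore end at a time $\tau_k^-$ with $Y_3=\Lambda$. By (10),
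$$\tau_k^-/\tau_k=3+O(K^{-1/16}),\qquad P_3(\tau_k^-)/\Lambda=-4+O(K^{-1/16}).$$

Consider the horizontal energy $E_\perp=\frac12|P_\perp|^2+\log I_0(|Y_\perp|)$. It is at most $C\Lambda^2K^{-1/8}$ at $\rho_0\tau_k$, and $E_\perp'\le C\Lambda p+o(1/\tau)$. Since $\int_{\rho_0\tau_k}^{\tau_k^-}p\,d\tau\le2e^{-\Lambda}$, the same bound holds at $\tau_k^-$ with a larger $C$.

**Step 3: the collision.** For large $K$, $\Lambda$ and $k$, Step 2 shows that
$$X(s)=Y(\tau_k^-+\Lambda s)/\Lambda^2,\qquad Q(s)=P(\tau_k^-+\Lambda s)/\Lambda$$
satisfy the hypotheses of Lemma 3. At $\tau_k^+=\tau_k^-+4\Lambda$, we thus have
$$Y_3\ge\Lambda^2,\qquad P_3\ge\Lambda,\qquad J:=Y_1P_2-Y_2P_1\ge\Lambda^3/2 .$$

**Step 4: until the next collision.** On $[\tau_k^+,\rho_0\tau_{k+1}]$, we have $G\ge0$, so $(\tau P_3)'\ge-C$. Hence $P_3\ge\Lambda/(2K)$ and $Y_3'\ge1$ there. Together with (9) and Step 2, this gives
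$$\int_{\tau_k^+}^{\tau_{k+1}^-}p\,d\tau\le3e^{-\Lambda}.$$
Neither $b_0$ nor $g\,\mathbf e_3$ exerts a torque, so $|(\tau J)'|\le C\Lambda^2\tau p+o(1)$. Therefore $\tau J\ge\Lambda^3\tau_k$ throughout $[\tau_k^+,\tau_{k+1}^-]$. On this interval,
$$|Y_\perp|\ge J/|P|\ge c\Lambda^2/K .$$

During the next collision, we consequently have $|X_\perp(s)|\ge c/K-Cs$. Lemma 3 also gives $-X_3(s)\ge s/4-1/\Lambda$ on $[0,1]$, and $X_1\ge\frac14$ on $[1,4]$. So $\max\{|X_\perp|,-X_3\}\ge c'/K$ on $[0,4]$. These intervals cover all large times, and $K$ is absolute. ∎

### A.6 Proof of Theorem 2

Take the game of Lemma 4, and put $y=Y_T$. The window has $\tau$-length at most $2w/\sqrt{3\beta}$. Hence $|Y-y|\le C\Lambda w/\sqrt\beta$ throughout it.

Choose $x=(-y_\perp/|y_\perp|,\,1)$, using any unit vector in the first two coordinates if $y_\perp=0$. Then $\langle x,b_1\rangle\ge1$ and $\langle x,b_2\rangle\ge1$. There are two cases.

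- If $|y_\perp|\ge-y_3$, then $|y_\perp|\ge c\Lambda^2$. Since $I_0'/I_0\to1$ at infinity, $\langle x,b_0(Y)\rangle\to1$ as $\Lambda\to\infty$.
- Otherwise, $-y_3\ge\max\{|y_\perp|,c\Lambda^2\}$. Then $\log(p_1/p_0)\ge-3Y_3-2|Y_\perp|\ge c\Lambda^2-C\Lambda w/\sqrt\beta$, so $p_0\to0$ as $\Lambda\to\infty$.

Both limits are uniform. Fix $\Lambda$, depending only on $\beta,\eta,w$, so that $\langle x,F(Y)\rangle\ge1-\eta/2$ throughout the window. By Lemma 2, $m(\mu_t)=F(Y)+o(1)$, which proves the first claim. The bound on the robust loss follows from $f\ge0$. Finally, (3) and (4) give $\mathcal R_0(\bar\mu_T)=O(\sqrt{\log T/T})$. ∎

### A.7 Proof of Theorem 3

Restrict to those $k$ for which $c_k$ equals a fixed $\bar c$ with $b:=\bar c^2/(3\beta)\le\frac12$. Put $L_k=\log(1/a_k)$, and abbreviate $a_k,h_k,\epsilon_k,L_k$ by $a,h,\epsilon,L$. Define
$$t_k=\frac L{\alpha h^2},\qquad \rho=\frac t{t_k},\qquad \hat z=\frac{z_t}{\epsilon t_k},\qquad \hat Y=\frac{Y_t}{\kappa\epsilon t_k}=\frac{\epsilon Y_t}{bL}.$$
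All estimates below are as $k\to\infty$ and are uniform in $\gamma\ge0$. By symmetry, we work on $[0,1]$.

**Step 1: masses of cells.** Every node is a critical point of every $V_t$, so characteristics cannot cross nodes. Consider the cells
$$S_1=[\tfrac35,1],\qquad S_+=[7a_k,2a_{k-1}],\qquad S_-=[3a_k,6a_k],\qquad S_0=[0,2a_k].$$
On the first three, $\phi$ equals $1$, $\epsilon$ and $-\epsilon$, respectively. On each of them, $f$ attains its minimum on a stationary plateau occupying at least a fixed fraction of the cell. So (1) gives, for all $t$,
$$Z_t(S_1)\asymp e^{-Y},\qquad Z_t(S_+)\asymp a_{k-1}e^{-\rho L-\epsilon Y},\qquad Z_t(S_-)\asymp e^{-L-\alpha th^4+\epsilon Y}.\tag{11}$$

Insert the lower bound for $Z_t(S_+)$ into (6) and the identity (4), with $\mu^*=\delta_0$. By (3), $\epsilon|\xi_t|\le D_t+C\epsilon^2$ for $t\ge1$. We obtain
$$z_t^2\le Ct(L_{k-1}+\epsilon^2t).$$
Since $L_{k-1}=o(L)$, this and (3) imply, for $\rho\le7$,
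$$|\hat z|+|\hat Y|\le C\rho+o(1),\qquad \int_0^t|\xi_s|\,ds\le C\epsilon t_k.\tag{12}$$

Now let $\rho\in[\rho_0,7]$, for any fixed $\rho_0>0$. On $S_0$, we have $|\phi|\le h_{k+1}=h^{k+3}$. Hence $Z_t(S_0)\le Ce^{-L}$, and $\phi=o(\epsilon)$ there.

Outside the four cells, each characteristic lies in a region where either $f=h$ and $|\phi|\le\epsilon$, or $f\ge h_{k-1}^4\gg h$ and $|\phi|\le1$. By (12), its cumulative loss is at least $ht/2$. These regions therefore have $Z_t$-mass at most $e^{-\rho L/(2h)}$. Since $Z_t(S_-)\ge a^C$, their $\mu_t$-mass is $o(\epsilon)$. Finally, (7) gives
$$\frac{d\hat Y}{d\rho}=\frac{\hat z}\rho+o(1),\qquad \frac{d\hat z}{d\rho}=\frac{m(\mu_t)}\epsilon .$$

**Step 2: the excursion.** By (11) and (12), there is a small $\rho_2>0$, independent of $\rho_0$, such that $S_+$ dominates $S_-\cup S_0$ on $[\rho_0,\rho_2]$. There $d\hat z/d\rho\ge1-o(1)$, whatever the mass of $S_1$. As $\rho_0$ is arbitrary, (12) gives $\hat z,\hat Y\ge\rho-o(1)$. Then (11) makes $S_1$ negligible on $[\rho_0,\rho_2]$. It follows that $\hat z,\hat Y\to\rho$ uniformly on $[0,\rho_2]$.

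Stop the path at the first $\rho\ge\rho_2$ with $Y=(r+4)L$, or at $\rho=7$. Between $\rho_2$ and this time, (11) gives $\mu_t(S_1)=O(a^{r+3})=o(\epsilon)$. So the stopped paths are equi-Lipschitz. By (11), every subsequential limit satisfies the following while $\hat Y>0$:
$$\hat Y'=\hat z/\rho,\qquad |\hat z'|\le1,\qquad \hat z'=\operatorname{sign}(1-\rho-2b\hat Y)\ \text{ where this sign is nonzero}.$$

Thus $\hat z=\hat Y=\rho$ until $\rho_1=1/(1+2b)\in[\frac12,1)$. On $[\rho_1,1]$, we have $\hat z\ge2\rho_1-\rho\ge0$, so $\hat Y$ does not decrease. The sign is therefore negative for all $\rho>\rho_1$ while $\hat Y>0$, and
$$\hat z=2\rho_1-\rho,\qquad \hat Y=2\rho_1+2\rho_1\log(\rho/\rho_1)-\rho .$$
This reaches zero transversally at some $\rho_*\in(5\rho_1,6\rho_1)$, with $\hat z(\rho_*)<-\frac32$. The stopped paths have $\hat Y\ge0$, so the stopping times converge to $\rho_*$. For large $k$, we thus have $z\le-\frac32\epsilon t_k$ at the stopping time.

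**Step 3: the collision.** From this time on, $\rho\ge2$. As long as $z\le-\frac14\epsilon t_k$ and $\rho\le7$, (7) gives $\dot Y\le-c\epsilon$. For $Y\ge0$, (11) gives $\mu_t(S_1)\le\min\{1,Ce^{L-Y}\}$.

Hence $Y$ falls from $(r+4)L$ to $L-\sqrt L$ in time $O(L/\epsilon)=o(t_k)$. During this fall, $z$ increases by at most
$$\frac C\epsilon\int_{L-\sqrt L}^\infty\min\{1,Ce^{L-y}\}\,dy+CL=O(\sqrt L/\epsilon).$$
This is $o(\epsilon t_k)$, because $\epsilon t_k\asymp L/\epsilon$. So the condition on $z$ persists during the fall, and $z\le-\frac54\epsilon t_k$ at its end.

Since $\dot z\le1$, the variable $Y$ keeps decreasing for another $\epsilon t_k$ time units. Throughout this interval, Step 1 gives
$$\frac{1-\mu_t(S_1)}{\mu_t(S_1)}\le Ce^{Y+\epsilon|Y|-L}\le Ce^{-\sqrt L}.$$
Thus $m(\mu_t)\ge1-o(1)$ on the interval.

Let $T\in[2t_k,7t_k]$ be its endpoint. Since $\log t_k\sim(2r+2)L$, its length is
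$$\epsilon t_k=\bar c\sqrt{Lt_k/\alpha}\ge c\sqrt{T\log T}.$$
On the rest of $[T/2,T]$, Step 1 gives $m(\mu_t)\ge-o(1)$. Averaging over $[T-W,T]$ proves the theorem. ∎
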